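# THE EXACT DIMENSION-FREE RANGE OF CONSTANT INERTIA FOR THE ADAPTIVE SUBGRADIENT-EXTRAGRADIENT ALGORITHM IN SMOOTH PSEUDOCONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subgradient-extragradient algorithm with constant inertia $\phi\in(0,1)$ on solvable pseudoconvex minimization problems whose gradient is Lipschitz and sequentially weakly continuous. A sufficiently small fixed stepsize tolerates every $\phi<1$. The usual adaptive stepsize with parameter $\eta$ does not: it gives weak convergence on all such problems if and only if $\eta\le(1-3\phi)/(1-\phi+2\phi^2)$. Beyond this bound there are attracting cycles, even for unconstrained finite-dimensional problems whose objective is a smooth increasing function of a strongly convex one. In each fixed dimension, however, convergence persists strictly beyond the bound. One additional stepsize test, using function values, restores every $\phi<1$ for small $\eta$.

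**Key Words and Phrases:** Pseudoconvexity, inertial extrapolation, adaptive stepsize, subgradient-extragradient method, periodic orbit, self-contracted sequence.

**2020 Mathematics Subject Classification:** 90C26, 65K15, 47J20, 49J40.

## 1. Introduction

Let $H$ be a real Hilbert space, let $\Omega\subset H$ be nonempty, closed and convex, and write $P_\Omega$ for the metric projection. Given a differentiable $f:H\to\mathbb R$ with gradient $F=\nabla f$, consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega. \tag{1.1}$$

**Definition 1.1.**

(i) The function $f$ is *pseudoconvex* if $\langle Fx,y-x\rangle\ge0$ implies $f(y)\ge f(x)$, for all $x,y\in H$.

(ii) An operator $F$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$, for all $x,y\in H$.

A pseudoconvex function has convex sublevel sets [14]. Hence it is weakly lower semicontinuous, and
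$$f(z)\le f(x)\quad\Longrightarrow\quad\langle Fx,x-z\rangle\ge0. \tag{1.2}$$
Its gradient is pseudomonotone, and $z\in\Omega$ solves (1.1) exactly when $\langle Fz,x-z\rangle\ge0$ for all $x\in\Omega$. Methods for pseudomonotone variational inequalities therefore apply to (1.1).

## 2. Relation to the previous work

Censor, Gibali and Reich [6] obtained the subgradient-extragradient method from Korpelevich's method [11] by using a half-space in the second projection. Liu, Petruşel, Qin and Yao [13] added inertia and considered two stepsizes. One is bounded in terms of the Lipschitz constant. The other is the adaptive rule (3.1) below, which also appears in [4]. Their theorems concern general pseudomonotone operators and permit only small inertia, whereas all six of their test operators are gradients.

For general operators, a restriction like the bound $1/3$ of Alvarez and Attouch [2] is forced by rotations (Example 4.3). Gradients usually allow much more inertia, because the objective supplies an energy [9, 16]. This suggests a question.

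*How much inertia does the algorithm of [13] tolerate in pseudoconvex minimization, and is the answer the same for its two stepsizes?*

The closest result is due to Boţ, Sedlmayer and Vuong [5]. For the inertial Tseng method with rule (3.1) and no relaxation, their sufficient condition becomes
$$\eta<\frac{1-3\phi}{1-\phi+2\phi^2}. \tag{2.1}$$
The same curve occurs in the analysis by Alves and Marcavillaca [3] of an inertial version of the hybrid proximal extragradient method [18]. Neither argument uses a potential, so one might expect (2.1) to be far from necessary for (1.1).

We show that the curve is exact for pseudoconvex minimization with the adaptive stepsize (Theorem 3.1), although it is not exact in any fixed dimension (Theorem 3.2). These are the main results. With a small fixed stepsize the obstruction disappears (Theorem 3.3).

Several tools come from earlier work. Away from the boundary curve, the sufficiency part of Theorem 3.1 is essentially the argument of [3, 5]. Cycles were used to disprove convergence of the fixed-step heavy ball method in [10, 12]. Lemma 3.2 adapts the interpolation of Afriat [1] and Chiappori and Rochet [7]. Lemma 3.3 adapts the cone argument for self-contracted curves [8, 15]. Theorem 3.3 uses an energy of the kind found in [9, 16].

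## 3. Algorithm and convergence

The following assumptions are in force in this section.

- The function $f$ is pseudoconvex on $H$ and attains its minimum on $\Omega$.
- The gradient $F$ is $L$-Lipschitz and sequentially weakly continuous. The latter property is automatic in finite dimensions.

**Algorithm 3.1** (the algorithm of [13] with constant inertia).

**Input:** $\phi\in(0,1)$, $\eta>0$, $\gamma_1>0$ and $p_0,p_1\in H$. For $k\ge1$, compute
$$\begin{aligned}
q_k&=p_k+\phi(p_k-p_{k-1}),\\
u_k&=P_\Omega(q_k-\gamma_kFq_k),\\
S_k&=\{x\in H:\langle q_k-\gamma_kFq_k-u_k,x-u_k\rangle\le0\},\\
p_{k+1}&=P_{S_k}(q_k-\gamma_kFu_k),
\end{aligned}$$
and
$$\gamma_{k+1}=\min\left\{\gamma_k,\frac{\eta\|u_k-q_k\|}{\|Fu_k-Fq_k\|}\right\}. \tag{3.1}$$

A quotient with zero denominator is omitted. We say that the algorithm *converges* if $(p_k)$, $(q_k)$ and $(u_k)$ converge weakly to one solution of (1.1). Put
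$$\Delta(\phi,\eta)=3\phi-1+\frac{2\eta}{1+\eta}(1-\phi)^2.$$
Then
$$\Delta(\phi,\eta)\le0\quad\Longleftrightarrow\quad\eta\le\frac{1-3\phi}{1-\phi+2\phi^2}.$$

**Theorem 3.1.** *Let $\phi\in(0,1)$ and $\eta>0$.*

*(a) If $\Delta(\phi,\eta)\le0$, Algorithm 3.1 converges for every problem satisfying the standing assumptions and all initial data.*

*(b) Let $\Delta(\phi,\eta)>0$ and $\gamma>0$. There is a problem satisfying the standing assumptions, with $\Omega=H=\mathbb R^n$ for some $n$, that has the following properties.*

- *The objective is $f=h\circ c$, where $c$ and $h$ are $C^\infty$, $c$ is strongly convex and $\inf h'>0$.*
- *For all $(p_0,p_1,\gamma_1)$ in an open set containing a triple with $\gamma_1=\gamma$, the stepsize never changes and $(p_k)$ approaches a nonconstant periodic orbit.*

*In particular, no $\eta>0$ guarantees convergence in all dimensions when $\phi\ge1/3$.*

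The proof needs some notation and two lemmas. Set
$$b=1-\phi,\quad d_k=p_k-p_{k-1},\quad g_k=q_k-p_{k+1},\quad a_k=u_k-p_{k+1},\quad w_k=p_k+\frac\phi b d_k.$$
Then
$$d_{k+1}=\phi d_k-g_k,\qquad w_{k+1}=w_k-g_k/b. \tag{3.2}$$
We call $g_k$ a *push* and $w_k$ the *resting point*. The iterates would tend to $w_k$ if all further pushes were zero.

The stepsizes are nonincreasing and at least $\min\{\gamma_1,\eta/L\}$. Thus $\sigma_k:=\eta\gamma_k/\gamma_{k+1}$ satisfies
$$\sigma_k\ge\eta,\qquad\sum_k(\sigma_k-\eta)<\infty,\qquad\gamma_k\|Fu_k-Fq_k\|\le\sigma_k\|u_k-q_k\|. \tag{3.3}$$
Given an auxiliary number $\sigma>0$, write
$$\kappa=\frac{\sigma}{1+\sigma},\quad\Delta=\Delta(\phi,\sigma),\quad\beta=\frac{\phi(\phi-\Delta)}b,\quad\mu=\phi(1-2\kappa),$$
$$r_k=a_k-\kappa g_k,\qquad\Gamma_k(z)=b\|w_k-z\|^2+\beta\|d_k\|^2.$$

**Lemma 3.1.** *The following hold for any stepsizes that satisfy (3.3) and are bounded away from zero.*

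*(i) If $z\in\Omega$, then $\langle g_k,u_k-z\rangle\ge\gamma_k\langle Fu_k,u_k-z\rangle$. Both sides are nonnegative if also $f(z)\le f(u_k)$.*

*(ii) If $\sigma_k\le\sigma<1$, then $\|a_k\|\le\frac{\sigma}{1-\sigma}\|g_k\|$ and $2\langle g_k,r_k\rangle\le-\mu\|r_k\|^2$.*

*(iii) For every $z\in H$,*
$$\Gamma_{k+1}(z)-\Gamma_k(z)=\Delta\|d_{k+1}\|^2-\mu\|d_{k+1}-d_k\|^2+2\langle g_k,r_k\rangle-2\langle g_k,u_k-z\rangle.$$

*(iv) Let $\eta<1$. The algorithm converges if $d_k\to0$ and $\|w_k-z\|$ converges for every solution $z$. This is the case if $\sum\|d_k\|^2<\infty$.*

*Proof.* (i) The vector $n_k=q_k-\gamma_kFq_k-u_k$ is normal to $\Omega$ at $u_k$. The formula for projection onto a half-space gives $g_k=\gamma_kFu_k+t_kn_k$ with $t_k\ge0$. This proves the inequality, and (1.2) gives the sign.

(ii) Since $u_k=P_{S_k}(q_k-\gamma_kFq_k)$, nonexpansiveness and (3.3) give $\|a_k\|\le\sigma\|g_k-a_k\|$. The first bound follows. Substituting $a_k=\kappa g_k+r_k$ and squaring gives
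$$2\sigma\langle g_k,r_k\rangle\le-(1-\sigma^2)\|r_k\|^2.$$
Finally, $\mu\le1-\sigma\le(1-\sigma^2)/\sigma$.

(iii) By (3.2),
$$\begin{aligned}
b\|w_{k+1}-z\|^2-b\|w_k-z\|^2={}&(2\kappa-1/b)\|g_k\|^2-\frac{2\phi}b\langle g_k,d_{k+1}\rangle\\
&+2\langle g_k,r_k\rangle-2\langle g_k,u_k-z\rangle.
\end{aligned}$$
With $X=\|d_k\|^2$, $Y=\|d_{k+1}\|^2$ and $Z=\|d_{k+1}-d_k\|^2$, we have
$$\|g_k\|^2=bY-\phi bX+\phi Z,\qquad2\langle g_k,d_{k+1}\rangle=\phi(X+Y-Z)-2Y.$$
The first two terms on the right therefore sum to $\beta X+(\Delta-\beta)Y-\mu Z$.

(iv) Fix $\sigma\in(\eta,1)$. If $\sum\|d_k\|^2<\infty$ and $z$ is a solution, (i)–(iii) bound the increments of $\|w_k-z\|^2$ from above by a summable sequence. Hence $\|w_k-z\|$ converges.

Now assume the first set of hypotheses. Then $g_k,a_k\to0$, so the bounded sequences $(p_k),(q_k),(u_k),(w_k)$ differ by null sequences. Fix a solution $z$. By (i), $\langle Fu_k,u_k-z\rangle\to0$.

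Suppose that a subsequence of $(u_k)$ converges weakly to $\bar u\in\Omega$ with $f(\bar u)>f(z)$. Then $F\bar u\ne0$, so $\liminf\|Fu_k\|>0$ along that subsequence. By continuity and weak lower semicontinuity, there is $\rho>0$ such that $f\le f(u_k)$ on the ball $B(z,\rho)$ for its large indices. Now (1.2) gives $\langle Fu_k,u_k-z\rangle\ge\rho\|Fu_k\|$, a contradiction.

Thus all weak cluster points are solutions, and the distance to each solution converges. These are the two hypotheses of Opial's lemma [17], which gives weak convergence. ∎

Call a finite list $(x_i,v_i)_{i=1}^M$ in $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ *descending* if
$$\langle v_i,x_j-x_i\rangle<0\qquad(i<j).$$
This property survives small perturbations and positive rescalings of the $v_i$.

**Lemma 3.2.** *Let $(x_i,v_i)_{i=1}^M$ be descending.*

*(i) If $x$ differs from every $x_i$, some pair $(x,v)$ can be inserted so that the list remains descending.*

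*(ii) There are $\omega\in(0,1)$ and a pseudoconvex function $f=h\circ c$ with Lipschitz gradient such that*
$$\nabla f(x)=v_i+\omega(x-x_i)\quad\text{near each }x_i.$$
*Here $c$ and $h$ are $C^\infty$, $c$ is strongly convex and $\inf h'>0$.*

*Proof.* (i) Let $i$ be the first index with $\langle v_i,x-x_i\rangle\ge0$. Insert $(x,v_i+\delta(x-x_i))$ just before it, with $\delta>0$ small. If there is no such index, append $(x,v)$ with any $v\ne0$.

(ii) Put $\psi_i(x)=\langle v_i,x-x_i\rangle+\frac\omega2\|x-x_i\|^2$, with $\omega$ so small that $\psi_i(x_j)<0$ for $i<j$. Define $c_i=t_i+\lambda_i\psi_i$ backwards, starting from $t_M=0$ and $\lambda_M=1$. First choose
$$t_i>\max_{j>i}\max\{t_j,c_j(x_i)\}.$$
Then choose $\lambda_i>\lambda_{i+1}$ so large that $c_i(x_j)<t_j$ for all $j>i$.

The function $\max_ic_i$ is strongly convex. It equals $c_i$ near $x_i$ and equals $c_1$ outside a ball. Let $c$ be its convolution with an even smooth probability density of small support. Then $c-c_i$ is constant near $x_i$, and the values $c(x_i)$ are distinct.

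Choose a smooth $h$ whose derivative is positive, equals $1/\lambda_i$ near $c(x_i)$, and equals $1$ outside a bounded interval. Then $\nabla f=h'(c)\nabla c$, so $f$ is pseudoconvex and has the required local form. It is quadratic outside a ball, so its gradient is Lipschitz. ∎

*Proof of Theorem 3.1.* **(a)** Here $\eta<1$. Take $\sigma=\eta$, so that $\beta,\mu>0$. For large $k$, Lemma 3.1(ii) applied with $\sigma_k$ gives $\langle g_k,a_k\rangle\le\frac{\sigma_k}{1+\sigma_k}\|g_k\|^2$. Hence $\langle g_k,r_k\rangle\le(\sigma_k-\eta)\|g_k\|^2$.

Let $z$ be a solution and write $\Gamma_k=\Gamma_k(z)$. Since $\|g_k\|^2\le2(\Gamma_k+\Gamma_{k+1})/\beta$, we obtain
$$\Gamma_{k+1}\le\Gamma_k-\mu\|d_{k+1}-d_k\|^2+\frac4\beta(\sigma_k-\eta)(\Gamma_k+\Gamma_{k+1}).$$
By (3.3), $\Gamma_k$ converges, $(p_k)$ is bounded and $d_{k+1}-d_k\to0$. For each fixed $j$ it follows that $p_{k+j}-p_k=jd_k+o(1)$. Boundedness then forces $d_k\to0$. Hence $\|w_k-z\|$ converges, and Lemma 3.1(iv) applies.

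**(b)** Replacing $f$ by $f/\gamma$ reduces the problem to $\gamma=1$. Fix $\sigma\in(0,\eta)$ with $\Delta=\Delta(\phi,\sigma)>0$. For prescribed pushes $g_k$, consider
$$q_k=p_k+\phi(p_k-p_{k-1}),\qquad u_k=q_k-(1-\kappa)g_k,\qquad p_{k+1}=q_k-g_k. \tag{3.4}$$
Call $q_k$ and $u_k$ the *nodes* of the push $g_k$. If
$$Fq_k=(1-\kappa)g_k,\qquad Fu_k=g_k, \tag{3.5}$$
then $\|Fu_k-Fq_k\|=\sigma\|u_k-q_k\|$, and (3.4) is a run of Algorithm 3.1 with $\gamma_k\equiv1$. We shall construct a periodic solution of (3.4) whose data (3.5) can be arranged in a descending list.

**Step 1. A planar motion that increases the norm.** For $k\ge1$ put
$$P_k=k-\frac\phi b(1-\phi^k),\qquad Q_k=P_k-b,\qquad U_k=P_k-\kappa b.$$
Then $Q_1=0$, $Q_k<U_k<P_k<Q_{k+1}$ and $P_k<k$. Summation gives
$$N^2-2\sum_{k=1}^NU_k\ge\frac{N\Delta}b-\frac{2\phi^2}{b^2}.$$
Since $\Delta>0$, we can fix $N$ and then $\delta\in(0,\kappa b)$ such that
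$$N^2>2\sum_{k=1}^N(U_k+\delta). \tag{3.6}$$

Start from $p_0=p_1=(1,0)$ and apply the pushes
$$g_k=b\big(\varepsilon^2(U_k+\delta),-\varepsilon\big),\qquad1\le k\le N.$$
The second coordinates of $q_k,u_k,p_{k+1}$ are $\varepsilon Q_k,\varepsilon U_k,\varepsilon P_k$. Their first coordinates are $1+O(\varepsilon^2)$. By (3.2), the final resting point is
$$\bar w=\Big(1-\varepsilon^2\sum_{k=1}^N(U_k+\delta),\ \varepsilon N\Big).$$
For a point $x=(1+O(\varepsilon^2),\varepsilon t)$,
$$\langle g_k,x\rangle=b\varepsilon^2(U_k+\delta-t)+O(\varepsilon^4).$$
Fix a sufficiently small $\varepsilon>0$. Then $\|\bar w\|>1$ by (3.6), and all nodes, all pushes and $\bar w$ have positive first coordinates. Since $U_k+\delta<P_k$, we also have
$$\langle g_k,x\rangle<0<\langle g_k,u_k\rangle \tag{3.7}$$
whenever $x=\bar w$ or $x$ is a node of a later push.

**Step 2. Repetition in new directions, and return.** Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, where $m\ge2$. Put $y_0=e_0$, and for $1\le i\le m$ define
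$$\Lambda_i(s,t)=sy_{i-1}+t\|y_{i-1}\|e_i,\qquad y_i=\Lambda_i\bar w.$$
Each $\Lambda_i$ is a linear similarity onto a plane, so $\|y_m\|=\|\bar w\|^m$. Stage $i$ is the image under $\Lambda_i$ of the motion in Step 1. It starts at rest at $y_{i-1}$ and has final resting point $y_i$.

Now put
$$\vartheta=(1-\kappa)b,\qquad y_{m+1}=-\frac{\vartheta}{1-\vartheta}e_0,\qquad y_{m+2}=y_0.$$
For $i=m+1,m+2$, stage $i$ starts at rest at $y_{i-1}$ and consists of the single push $b(y_{i-1}-y_i)$. Its resting point is $y_i$. Its nodes are $y_{i-1}$ and $(1-\vartheta)y_{i-1}+\vartheta y_i$. In particular, the last node of stage $m+2$ is $0$.

We claim that, for large $m$, the data (3.5) of these stages are descending in chronological order. Since $\langle g_k,u_k-q_k\rangle<0$, it suffices to check $\langle g_k,x-u_k\rangle<0$ for the nodes $x$ of later pushes.

Let $g_k$ belong to a stage $i\le m$. Within that stage, use (3.7). The nodes of stages $i+1,\dots,m$, and also $y_m$, are positive multiples of $y_i$ modulo $\operatorname{span}\{e_{i+1},\dots,e_m\}$. Their inner products with $g_k$ are therefore negative. Positivity of the first coordinates gives $\langle g_k,e_0\rangle>0$, and hence $\langle g_k,y_{m+1}\rangle<0$. The remaining nodes lie in $\operatorname{conv}\{y_m,y_{m+1},0\}$. Thus $\langle g_k,x\rangle\le0<\langle g_k,u_k\rangle$ in every case.

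For the push of stage $m+1$, the later nodes are $y_{m+1}$ and $0$. The inequality for $y_{m+1}$ is immediate. The one for $0$ reads
$$\langle y_m-y_{m+1},(1-\vartheta)y_m+\vartheta y_{m+1}\rangle>0.$$
It holds for large $m$, because $\|y_m\|\to\infty$ while $\|y_{m+1}\|$ is fixed. Fix such an $m$.

We also need a separation property. Let $\Sigma_i$ be the closed segment joining $y_i$ to the position $p$ just after the last push of stage $i$. It is nondegenerate and contains no node of that stage. The segment and all nodes of stage $i$ except the first lie in
$$\Lambda_i(\mathbb R\times(0,\infty))\quad(i\le m),\qquad(y_{i-1},y_i]\quad(i=m+1,m+2).$$
These $m+2$ sets are pairwise disjoint: compare last nonzero coordinates and use $e_0\notin\Lambda_m(\mathbb R^2)$. Hence the $\Sigma_i$ are pairwise disjoint, and the only node on $\Sigma_i$ is $y_i$, the first node of the cyclically next stage.

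**Step 3. Joining the stages.** Follow each stage by a pause of $W$ zero pushes, and repeat the resulting sequence periodically. The pushes in one period sum to $b\sum_i(y_{i-1}-y_i)=0$. For any periodic pushes with zero sum, the formulas
$$d_{k+1}=-\sum_{j\ge0}\phi^jg_{k-j},\quad w_1=e_0,\quad w_{k+1}=w_k-g_k/b,\quad p_k=w_k-\frac\phi bd_k \tag{3.8}$$
define a periodic solution of (3.4), depending continuously on the pushes.

At the start of stage $i$ this solution has $w_k=y_{i-1}$ and $d_k=O(\phi^W)$. As $W\to\infty$, its stage nodes and segments therefore tend to those of Step 2.

During the pause after stage $i$, the nodes $q_k=u_k$ are the points
$$y_i-\frac{\phi^{j+1}}b\,d,\qquad1\le j\le W,$$
where $d$ is the velocity just after that stage. They lie on the corresponding segment, and $j=W+1$ gives the first node of the next stage. Fix a large $W$. Then $d\ne0$, and the stage data are still descending. By the separation property, the pause points are distinct from each other and from all stage nodes.

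Use Lemma 3.2(i) to insert each pause point into the list, with some vector $v_k\ne0$. Replace its zero push by $\delta'v_k$, and subtract $\delta'\sum v_k$ from one stage push to preserve the zero sum. In the solution (3.8), each pause point splits into two nodes with $\langle v_k,u_k-q_k\rangle<0$. List them consecutively, with $q_k$ first. All other strict inequalities persist for small $\delta'>0$.

The data (3.5) of an entire period now form a descending list. Lemma 3.2(ii) supplies $f$, which has a minimizer because $c$ does. The orbit is nonconstant because its pushes are nonzero.

**Step 4. Attraction.** Perturb $p_0,p_1$ and take $\gamma_1$ close to $1$. As long as the nodes stay close to those of the cycle, the strict inequality $\sigma<\eta$ keeps the stepsize equal to $\gamma_1$. By the local form of $F$, the deviations $\tilde p_k$ satisfy
$$\tilde p_{k+1}=t\big((1+\phi)\tilde p_k-\phi\tilde p_{k-1}\big)+\xi_k,\qquad t=1-\gamma_1\omega+\gamma_1^2\omega^2\in(0,1),$$
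where $\xi_k$ is periodic and of size $O(|\gamma_1-1|)$.

Both roots of $x^2-t(1+\phi)x+t\phi$ lie in the open unit disc, since $0<t\phi<1$ and $0<t(1+\phi)<1+t\phi$. Sufficiently small perturbations therefore remain small for all $k$, and the orbit approaches a nearby periodic orbit geometrically. ∎

**Remark 3.1.** The construction uses a new dimension for each stage, and the gain $\|\bar w\|-1$ per stage is small near the critical curve. The next theorem shows that unbounded dimension is unavoidable.

**Theorem 3.2.** *For every $n\ge1$ and $\phi_0\in(0,1)$ there is $\Delta_0>0$ with the following property. If $\phi_0\le\phi<1$ and $\Delta(\phi,\eta)<\Delta_0$, then Algorithm 3.1 converges for all initial data and every problem in $\mathbb R^n$ satisfying the standing assumptions.*

*In particular, in each fixed dimension some $\phi>1/3$ is admissible for all sufficiently small $\eta$.*

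The dimension enters through the following lemma.

**Lemma 3.3.** *For every $n$ there are $\epsilon_n\in(0,1)$ and $V_n>0$ with the following property. If a finite sequence in $\mathbb R^n$ has diameter $D$ and satisfies*
$$\|x_j-x_l\|\le(1+\epsilon_n)\|x_k-x_l\|\qquad(k<j<l), \tag{3.9}$$
*then $\sum_i\|x_{i+1}-x_i\|^2\le V_nD^2$.*

*Proof.* Put $\alpha=(2n+2)^{-1/2}$ and fix an $\alpha/2$-net of the unit sphere, with $\nu$ elements. Set
$$\rho=\frac{\alpha}{56\nu},\qquad B=\frac{7\nu}{\alpha\rho},\qquad\epsilon_n=\frac{\rho\alpha^2}5,\qquad V_n=2B.$$
We use induction on the number of terms, and may assume $D>0$.

Split the sequence into consecutive pieces, starting a new piece at the first term farther than $\rho D$ from the start of the current one. Let $z_1,\dots,z_R$ be the starting points. By (3.9) and the triangle inequality,
$$\|z_j-z_i\|\ge\tfrac13\|z_{i+1}-z_i\|>\rho D/3\qquad(j>i).$$

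Fix $i<R$. Squaring (3.9) gives $2\langle z_j-z_i,z_l-z_i\rangle\ge-3\epsilon_n\|z_l-z_i\|^2$ for $i<j<l$. Hence the unit vectors pointing from $z_i$ to the later starting points have pairwise inner products at least $-9\epsilon_n/(2\rho)\ge-\alpha^2$.

Let $v$ be the point of least norm in their convex hull. It is a convex combination of at most $n+1$ of them, so $\|v\|^2\ge1/(n+1)-\alpha^2=\alpha^2$. Each of these unit vectors has inner product at least $\|v\|$ with $v/\|v\|$. Thus some vector $\xi_i$ of the net satisfies
$$\langle\xi_i,z_j-z_i\rangle\ge\alpha\rho D/6\qquad(j>i).$$
By telescoping, each net vector serves at most $6/(\alpha\rho)$ indices $i<R$. Hence $R\le B$.

Every piece has diameter at most $2\rho D<D$, so the induction hypothesis applies to it. Including the steps between pieces, the sum is at most $BD^2+4B\rho^2V_nD^2=V_nD^2$. ∎

*Proof of Theorem 3.2.* We shall choose a constant $K\geq1$ depending only on $n$ and $\phi_0$, and then set $\Delta_0=\min\{\phi_0^2/4,\epsilon_n/K\}$.

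By Theorem 3.1(a), we may assume $\Delta(\phi,\eta)>0$. Choose $\sigma>\eta$ with $0<\Delta=\Delta(\phi,\sigma)<\Delta_0$, and discard finitely many iterations so that $\sigma_k\le\sigma$. From $\Delta\le\phi^2/4\le\phi/2$ we obtain
$$b\ge3/5,\qquad1-2\kappa\ge\phi/2,\qquad\beta,\mu\in[\phi^2/2,1],\qquad\Delta\le\beta/2.$$
In particular, $\sigma$ is bounded away from $1$. The constants $C$ and $C_0$ below depend only on $\phi_0$.

Put
$$\ell_k=\|d_k\|+\|d_{k+1}\|,\qquad Z_k=\|d_{k+1}-d_k\|^2+\|r_k\|^2.$$
Lemma 3.1(ii) gives $\|u_k-w_k\|\le C\ell_k$, and therefore
$$\Big|\sqrt{\Gamma_k(y)/b}-\|u_k-y\|\Big|\le C_0\ell_k\qquad(y\in\mathbb R^n). \tag{3.10}$$
Call $y\in\Omega$ *admissible* on an interval of indices if $f(y)\le f(u_k)$ throughout it. On such an interval, Lemma 3.1 gives
$$\Gamma_{k+1}(y)\le\Gamma_k(y)+\Delta\|d_{k+1}\|^2-\mu Z_k. \tag{3.11}$$

We prove, by induction on $t-s$, that
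$$S:=\sum_{k=s}^t\|d_{k+1}\|^2\le K\Gamma_s(z)\quad\text{whenever $z$ is admissible on }[s,t]. \tag{3.12}$$
The empty interval starts the induction. Taking a solution for $z$ and using Lemma 3.1(iv) will then prove the theorem.

Suppose that $y$ is admissible on $[i,j]\subset[s,t]$. Apply the induction hypothesis on $[i,j-1]$ and sum (3.11). Since $\Delta\le\beta/2$, (3.11) also gives $\Gamma_{j+1}(y)\le2\Gamma_j(y)$. Together with (3.10), these facts yield
$$\Gamma_j(y)\le(1+\epsilon_n)\Gamma_i(y),\qquad\ell_j^2+\|u_j-y\|^2\le C\Gamma_i(y). \tag{3.13}$$

**Step 1. Steady indices.** Fix an integer $A\ge4$ so large that
$$\sqrt{1+\epsilon_n}\,(1+4C_0/A)\le(1+\epsilon_n)(1-4C_0/A).$$
For a small $\theta>0$, call $k\in[s,t]$ *steady* if $k+A\le t$ and $\sum_{i=k}^{k+A}Z_i<\theta^2\ell_k^2$. Using (3.13) for the last $A$ indices, we get
$$\sum_{k\text{ not steady}}\ell_k^2\le\frac{A+1}{\theta^2}\sum_{k=s}^tZ_k+CA\Gamma_s(z). \tag{3.14}$$

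Let $k$ be steady and $k<i\le k+A$. Recall that $g_i=\phi d_i-d_{i+1}$ and $u_i=p_{i+1}+\kappa g_i+r_i$. Each of the quantities
$$\big|\|d_k\|-\ell_k/2\big|,\qquad\|g_i+bd_k\|,\qquad\|u_i-u_k-(i-k)d_k\|$$
is therefore at most $CA^2\theta\ell_k$. Fix $\theta$, depending only on $A$ and $\phi_0$, so small that
$$\langle g_i,u_k-u_i\rangle\ge\frac{i-k}4\ell_k\|g_i\|>0.$$
Lemma 3.1(i), at $i=k+1$ and $i=k+A$, now gives
$$f(u_{k+1})<f(u_k),\qquad\|u_k-y\|\ge A\ell_k/4\quad\text{if }y\in\Omega,\ f(y)\le f(u_{k+A}). \tag{3.15}$$

**Step 2. Grouping the steady indices.** Define the *parent* of $l\in[s,t]$ as the largest $i\in[s,l)$ with $f(u_i)<f(u_l)$, if one exists. Such a parent satisfies $f(u_i)<f(u_j)$ for $i<j\le l$. Thus it is not steady, and $u_i$ is admissible on $[i,l]$.

Group the steady indices according to their parent, or the absence of one, and their residue modulo $A$. Let $J$ be one group. Put $R_J=\ell_i^2$ if its parent is $i$, and $R_J=\Gamma_s(z)$ if it has none.

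Apply (3.13) with $y=u_i$ in the first case and $y=z$ in the second. Since $\Gamma_i(u_i)\le C\ell_i^2$ by (3.10), we obtain
$$\big(\operatorname{diam}\{u_l:l\in J\}\big)^2+\max_{l\in J}\ell_l^2\le CR_J. \tag{3.16}$$

If $k<l$ belong to $J$, then $l\ge k+A$ and $u_l$ is admissible on $[k,l]$. Hence $\ell_k\le4\|u_k-u_l\|/A$ by (3.15). For $k<j<l$ in $J$, (3.10) and (3.13) therefore give
$$(1-4C_0/A)\|u_j-u_l\|\le\sqrt{\Gamma_j(u_l)/b}\le\sqrt{1+\epsilon_n}\,(1+4C_0/A)\|u_k-u_l\|.$$
Thus $(u_k)_{k\in J}$ satisfies (3.9). Except at the last index of $J$, the number $\ell_k$ is at most the distance from $u_k$ to the next term of this sequence. Lemma 3.3 and (3.16) yield
$$\sum_{k\in J}\ell_k^2\le C(V_n+1)R_J.$$

**Step 3. Summation.** Each parent belongs to at most $A$ groups, and at most $A$ groups have no parent. Parents are not steady, so (3.14) and then (3.11) give
$$S\le\sum_{k=s}^t\ell_k^2\le C_1\Big(\Gamma_s(z)+\mu\sum_{k=s}^tZ_k\Big)\le C_1\big(2\Gamma_s(z)+\Delta S\big).$$
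Here $C_1\ge1$ depends only on $n$ and $\phi_0$, and not on $K$. Choose $K=4C_1$. Then $C_1\Delta\le1/4$, and (3.12) follows. ∎

Rule (3.1) compares gradients only at $q_k$ and $u_k$, so it cannot detect concavity of $f$ between $u_{k-1}$ and $u_k$. To measure this concavity, put
$$B_k=\max\{0,\ f(u_k)-f(u_{k-1})-\langle Fu_k,u_k-u_{k-1}\rangle\}.$$
For $k\ge2$, consider the rule
$$\gamma_{k+1}=\min\left\{\gamma_k,\frac{\eta\|u_k-q_k\|}{\|Fu_k-Fq_k\|},\frac{\eta\|u_k-u_{k-1}\|^2}{2B_k}\right\}. \tag{3.17}$$
It costs one function value per iteration and needs neither backtracking nor knowledge of $L$.

**Theorem 3.3.** *Let $\phi\in(0,1)$ and $0<\eta<\min\{1/5,(1-\phi^2)/2\}$. Under the standing assumptions, the algorithm converges in each of the following cases:*

*(i) the stepsizes follow (3.17), with any $\gamma_1>0$;*

*(ii) the stepsize is a constant $\gamma\in(0,\eta/L]$;*

*(iii) $f$ is convex and the stepsizes follow (3.1).*

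*Proof.* Both quotients in (3.17) are at least $\eta/L$, and $B_k=0$ when $f$ is convex. Hence (ii) and (iii) are special cases of (i). In case (i), the stepsizes are bounded away from zero and satisfy (3.3).

Choose $\sigma$ with $\eta<\sigma<\min\{1/5,(1-\phi^2)/2\}$. For large $k$, Lemma 3.1 and (3.17) give
$$\|a_k\|\le\tfrac14\|g_k\|,\qquad\langle g_k,a_k\rangle\le\tfrac16\|g_k\|^2,$$
$$2\gamma_k\big(f(u_k)-f(u_{k-1})\big)\le2\langle g_k,u_k-u_{k-1}\rangle+\sigma\|u_k-u_{k-1}\|^2.$$
We have $u_k-u_{k-1}=d_{k+1}+a_k-a_{k-1}$, and
$$\begin{aligned}
2\langle g_k,d_{k+1}\rangle&=\phi^2\|d_k\|^2-\|d_{k+1}\|^2-\|g_k\|^2,\\
2\langle g_k,a_k-a_{k-1}\rangle&\le\tfrac7{12}\|g_k\|^2+\tfrac14\|g_{k-1}\|^2,\\
\sigma\|u_k-u_{k-1}\|^2&\le2\sigma\|d_{k+1}\|^2+\tfrac1{20}\big(\|g_k\|^2+\|g_{k-1}\|^2\big).
\end{aligned}$$
Since the stepsizes are nonincreasing, the nonnegative quantity
$$E_k=2\gamma_k\big(f(u_k)-\min_\Omega f\big)+\phi^2\|d_{k+1}\|^2+\tfrac13\|g_k\|^2$$
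satisfies $E_k\le E_{k-1}-(1-\phi^2-2\sigma)\|d_{k+1}\|^2$ for large $k$. Thus $\sum\|d_k\|^2<\infty$, and Lemma 3.1(iv) applies. ∎

**Remark 3.2.** The constants in Theorems 3.2 and 3.3 are not claimed to be optimal. In particular, we do not determine the exact convergence region in a given finite dimension.

## 4. Applications

**Example 4.1** (The parameters of [13]). Theorem 3.2 of [13] asserts convergence with rule (3.1) provided that, for some $\tau\in(0,1/2)$,
$$\gamma_k\le\frac{1-2\tau}\eta,\qquad\phi^2+(1+2\tau)\phi-\tau<0.$$
Take the values $\phi=0.099$ and $\gamma_1=0.02$ from the experiments there, together with $\eta=0.8$ and $\tau=0.4$. Both conditions hold. However,
$$\frac{1-3\phi}{1-\phi+2\phi^2}=0.7636\ldots<\eta,$$
so Theorem 3.1(b) gives a counterexample. That theorem of [13] therefore needs a further restriction on $\eta$, even for smooth unconstrained pseudoconvex problems. Its estimate (3.31) uses the factor $\eta\gamma_k$, whereas the stepsize rule supplies $\eta\gamma_k/\gamma_{k+1}$.

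**Example 4.2** (Backtracking and related methods). A common alternative to (3.1) starts each iteration from a fixed trial stepsize $\gamma$ and reduces it until
$$\gamma_k\|Fu_k-Fq_k\|\le\eta\|u_k-q_k\|.$$
Near the cycle of Theorem 3.1(b), the first trial is always accepted. This line search therefore has the same attracting cycle. When $\Omega=\mathbb R^n$, the inertial extragradient and inertial Tseng methods coincide with Algorithm 3.1, so the counterexample applies to them as well.

**Example 4.3** (Operators without a potential). Let $\Omega=H=\mathbb C$, viewed as a real plane, and let $Fx=ix$. This operator is monotone. For $\gamma_1=\gamma\le\eta$ the stepsize is constant, and
$$p_{k+1}=(1-i\gamma-\gamma^2)q_k.$$
The sequence $p_k=e^{k\zeta}$ is an orbit if
$$(1+\phi)e^{-\zeta}-\phi e^{-2\zeta}=(1-i\gamma-\gamma^2)^{-1}.$$
For the root near zero, expansion gives
$$\operatorname{Re}\zeta=\frac{3\phi-1}{2(1-\phi)^3}\gamma^2+O(\gamma^3).$$
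Thus every $\phi>1/3$ produces unbounded orbits in the plane for all sufficiently small stepsizes. Neither Theorem 3.2 nor Theorem 3.3(ii) extends to general monotone operators.

**Example 4.4** (Relabelling the level sets). Take $\phi=0.9$ and $\eta=0.09$, and let $f=h\circ c$ be the function constructed for Theorem 3.1(b). Both $f$ and $c$ have Lipschitz gradients, and they have the same level sets and the same minimizer. By Theorem 3.3(iii), Algorithm 3.1 converges on $c$ from all initial data. On $f$ it fails for an open set of initial data. With rule (3.17) it converges on both.
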